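# Recovering deep summarization ladders with overlapping receptive fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A summarization ladder is a deep teacher in which each hidden variable is a discrete function of a few variables in the layer below. Only the input and the top variable are observed. Existing recovery guarantees for such teachers assume a tree, so that receptive fields are disjoint. In this paper, we prove recovery when they overlap. The result covers two-dimensional convolutional wirings with regular downsampling, as well as constant-width expanders. The ladder has depth $L$, fan-in $s$, uniform inputs and independent random tables over $m$ symbols. In these examples, $m$ need only be polynomial in $L$ and in the logarithm of the size. We show that $m^{(s-1)L+2}$ labeled examples suffice for layerwise gradient descent on a locally connected ReLU network with Batch Norm to recover every hidden variable exactly. The same examples determine the wiring when it is unknown. The exponent $(s-1)L$ is asymptotically optimal for statistical query algorithms.

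## 1 Introduction

Convolutional networks trained on class labels develop units that respond to parts and objects for which no label was given (Bau et al., 2017). Tian (2018) proposed a model of this phenomenon. A teacher computes the label through a *summarization ladder* of hidden discrete variables, and the question is whether the gradient at a hidden node of the student becomes correlated with them. That paper left the question open.

Much has since been proved for teachers that are trees. Mossel (2016) and Malach & Shalev-Shwartz (2018) gave algorithms for hierarchical generative models. Malach & Shalev-Shwartz (2019) learned tree-structured Boolean circuits under a correlation assumption. Cagnetta et al. (2024) introduced the Random Hierarchy Model, and Ren et al. (2026) proved that layerwise training learns it. Bruna (2026) analyzed joint training of a fixed-depth Gaussian teacher with disjoint patches.

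However, receptive fields overlap in practical networks, and they do in Tian's model. The discrete analyses above rely on the label being independent of a patch once the patch's summary is known. This fails when variables have several parents. The signal at the bottom is also exponentially small in the depth, so an additive bound on the failure is of no use.

In this paper, we control the effect of overlap *relative to the signal*, at all depths at once. For a random ladder we show that **(1)** the label signal at a patch is almost a function of its hidden summary, and different summaries give almost orthogonal signals, **(2)** two gradient steps per layer, followed by Batch Norm and a threshold, produce an exact detector for each hidden event, **(3)** the wiring can be reconstructed too, and **(4)** the cost in depth is optimal for statistical queries. No correlation or conditional independence assumption is made.

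Overlap has been treated in other settings: one convolutional layer (Goel et al., 2018), sparse generative networks (Arora et al., 2014), circuits whose internal wires can be set by the learner (Angluin et al., 2009), and random quantum circuits with access to the output state (Arunachalam et al., 2026). Deep targets beyond trees are learnable when every level contributes directly to the output (Allen-Zhu & Li, 2023) or has its own labels (Daniely, 2026). In comparison, our learner is passive and sees only the input and the top variable. We know of no earlier recovery theorem for deep discrete teachers with overlap in this setting.

Sec. 2 defines the model. Sec. 3 describes the label signal, Sec. 4 gives the recovery results, and Sec. 5 gives the lower bound. All proofs are in the Appendix.

## 2 Basic formulation

### 2.1 General setting

A *wiring* has layers $V_0,\dots,V_L$, with $V_L=\{\omega\}$ and $n$ nodes in total. Each $\alpha\in V_\ell$ with $\ell\ge1$ has a set $\mathrm{ch}(\alpha)\subseteq V_{\ell-1}$ of $s\ge3$ children. Each $\beta\ne\omega$ has a nonempty set $\mathrm{pa}(\beta)$ of parents. Both notations extend to sets by taking unions.

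The input $x$ is uniform on $[m]^{V_0}$. The ladder computes
$$z_\beta=x_\beta\ \ (\beta\in V_0),\qquad z_\alpha=\phi_\alpha(z_{\mathrm{ch}(\alpha)}),\qquad y=z_\omega ,$$
where $\phi_\alpha:[m]^s\to[m]$ is the *table* of $\alpha$. An assignment $z_\alpha=a$ is an *event*. In a *random ladder*, all table entries are independent and uniform. They are drawn once and then fixed.

### 2.2 Overlapping receptive fields

For a nonempty set $T$ within one layer $\ell\ge1$, define its *excess*
$$\mathrm{ex}(T)=|\mathrm{ch}(T)|-|T|-(s-1).$$
A single node has excess zero.

**Definition 1 (Admissible wiring).** A layer is *expanding* if $\mathrm{ex}(T)\ge|T|-1$ for all its nonempty subsets with $|T|\le2m$. A wiring is *$r$-admissible* if

- in every layer, $\mathrm{ex}(T)\ge\min(|T|-1,2)$ for all such subsets, and
- any $r$ consecutive layers above $V_0$ include an expanding one.

Let $N_\alpha$ be the number of upward paths from $\alpha$ to $\omega$. The *imbalance* $\kappa$ is the maximum of $N_\beta/N_\alpha$ over all pairs with $\beta\in\mathrm{ch}(\alpha)$.

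**Lemma 1 (Examples).**

1. Trees are $1$-admissible, with $\kappa=1$.
2. Take a two-dimensional convolutional wiring with $k\times k$ kernels ($k\ge2$), no padding, and strides between $1$ and $k$. If any $r$ consecutive layers include a stride of at least $2$, it is $r$-admissible with $\kappa\le k^2L^{2k-2}$.
3. Let $s\ge6$. Join any number of equally wide layers by $s$-regular bipartite graphs in which $|\mathrm{ch}(T)|\ge(s-2)|T|$ for $|T|\le2m$, and put a complete $s$-ary tree on top. This wiring is $1$-admissible with $\kappa\le s$.

The graphs in (3) exist once the width is a large enough multiple of $m$ (Hoory et al., 2006, Sec. 4.6). The depth in (3) may then be a power of the width.

Throughout, $r$ and $s$ are fixed and all constants depend only on them. We consider a random ladder on an $r$-admissible wiring with
$$m\ge(\kappa L\log n)^{C_0},\tag{1}$$
where $C_0$ is a large constant. *With high probability* means with probability at least $1-\exp(-m^c)$, for a constant $c>0$.

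### 2.3 Marginalized label signal

Let $\mathbf e_y\in\mathbb R^m$ be the one-hot label. For a set $B$ within one layer, define
$$\mathbf G_B(u)=\mathbb E_x[\mathbf e_y\mid z_B=u]-\mathbb E_x[\mathbf e_y].$$
If a student node reads $z_B$ and feeds a linear head, its marginalized gradient depends on the labels through $\mathbf G_B$. In a tree, $\mathbf G_{\mathrm{ch}(\alpha)}(u)$ depends only on $\phi_\alpha(u)$.

Overlap breaks this in two ways. The children of $\alpha$ affect the label through their other parents. Conditioning on them also biases lower variables, which affect the label by further routes. So we ask:

> *Does the label still reveal the hidden summary of a patch when patches overlap?*

Table 1 lists the scales in the answer. We write $|\cdot|$ for Euclidean length.

| Symbol | Value | Description |
|---|---|---|
| $\lambda$ | $(1-1/m)\,m^{1-s}$ | Decay of the squared signal along one edge |
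| $\sigma_\alpha^2$ | $N_\alpha\lambda^{L-\ell}$ | Squared signal at $\alpha\in V_\ell$ |
| $\bar\sigma_B^2$ | $\lambda^{-1}\sum_{\beta\in B}\sigma_\beta^2$ | Squared signal scale just above a set $B$ |
| $\varepsilon$ | $m^{-2/5}$ | Relative error |

*Table 1: Notation.*

## 3 Signal structure of a random ladder

**Theorem 1 (Signal under overlap).** With high probability there are vectors $\mathbf g_\alpha(a)\in\mathbb R^m$, one for each event, with the following properties.

- **Orthogonality.** For all $\alpha,a,a'$,
$$\big|\mathbf g_\alpha(a)\cdot\mathbf g_\alpha(a')-\sigma_\alpha^2\,\mathbb I[a=a']\big|\le\varepsilon\sigma_\alpha^2 .$$
- **Backward recursion.** Let $P_{\alpha\beta}(a|b)$ be the fraction of the tuples $u$ with $u_\beta=b$ that satisfy $\phi_\alpha(u)=a$. For all $\beta\neq\omega$ and $b$,
$$\Big|\mathbf g_\beta(b)-\sum_{\alpha\in\mathrm{pa}(\beta)}\sum_aP_{\alpha\beta}(a|b)\,\mathbf g_\alpha(a)\Big|\le\varepsilon\sigma_\beta .$$
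- **Observability.** For every set $B$ of $s$ nodes in one layer and every $u\in[m]^B$, we have $|m^s\mathbb P_x(z_B=u)-1|\le\varepsilon$ and
$$\begin{cases}|\mathbf G_B(u)-\mathbf g_\alpha(\phi_\alpha(u))|\le\varepsilon\sigma_\alpha&\text{if }B=\mathrm{ch}(\alpha),\\[2pt] |\mathbf G_B(u)|\le\varepsilon\bar\sigma_B&\text{if }B\text{ is not the child set of any node.}\end{cases}$$
For $\beta\in V_0$, we also have $|\mathbf G_{\{\beta\}}(b)-\mathbf g_\beta(b)|\le\varepsilon\sigma_\beta$.

The recursion has the form of Tian's backward rule: a sum over parents, weighted by pairwise frequencies. Tian derives that rule assuming $\mathbb P(x_\alpha|z_\alpha,z_\beta)=\mathbb P(x_\alpha|z_\alpha)$, where $x_\alpha$ is the input below $\alpha$. This forces $z_\alpha$ to determine its children. Theorem 1 establishes the rule for the label signal when each summary keeps about a $1/s$ fraction of the information in its children.

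Intuitively, the label is a sum of interactions among sets of nodes. An interaction among several nodes becomes visible from a small patch only after averaging over many children. The excess counts the additional averaging. A single node has no excess, so the signal travels mainly along single paths, and their squared contributions add.

## 4 Teacher-student recovery

### 4.1 Gradient descent with Batch Norm

The student has the teacher's wiring and receives one-hot inputs. It is trained from the bottom up on $M$ independent examples. The block at $\alpha$ reads $m$ channels $f_{\beta,1},\dots,f_{\beta,m}$ from each child.

1. For $u\in[m]^s$, form the fixed units $\rho_u=\mathrm{ReLU}(\sum_{\beta\in\mathrm{ch}(\alpha)}f_{\beta,u_\beta}-s+1)$.
2. For $j\in[m]^s$, form the trainable nodes $f_j=\mathrm{ReLU}(\sum_uw_{ju}\rho_u)$. Attach the head $\hat{\mathbf y}=\bar{\mathbf y}+\sum_j\mathbf v_jf_j$, where $\bar{\mathbf y}$ is the sample mean of $\mathbf e_y$.
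3. Start from $w_{ju}=1+\mathbb I[j=u]$ and $\mathbf v_j=0$. Take two full-batch gradient steps on the mean of $\frac12|\mathbf e_y-\hat{\mathbf y}|^2$, with rates $1$ and $m^{2s+1}\lambda^{-L}$.
4. Remove the head. Standardize each pre-activation by Batch Norm (Ioffe & Szegedy, 2015), and apply $b\mapsto\mathrm{ReLU}(b-m^{1/4})-\mathrm{ReLU}(b-m^{1/4}-1)$. Merge nodes that agree on the sample.

**Theorem 2 (Recovery of all hidden events).** Let $M\ge m^{(s-1)L+2}$. With high probability, the following holds at every $\alpha\notin V_0$.

1. In the second step, the descent signal $\mathbf v_j\cdot(\mathbf e_y-\hat{\mathbf y})$ at node $j$, averaged over the examples with pattern $u$, equals
$$m^{-s}\sigma_\alpha^2\big(\mathbb I[\phi_\alpha(u)=\phi_\alpha(j)]+O(\varepsilon)\big).$$
2. The block ends with exactly $m$ channels. In some order, they equal $\mathbb I[z_\alpha=1],\dots,\mathbb I[z_\alpha=m]$ on every input.

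If each top channel is named by the label of an example on which it fires, the student is therefore correct on every input.

Part (1) answers Tian's question affirmatively for this student: the marginalized gradient at each node singles out one hidden event. The use of early gradient steps to extract label correlations follows Malach & Shalev-Shwartz (2018; 2019) and Cagnetta et al. (2024). The new ingredient is Theorem 1.

### 4.2 Unknown wiring

Theorem 1 also separates true patches from all other sets of nodes, so the learner need not know which pixels are adjacent.

**Theorem 3 (Reconstruction of the teacher).** There is an algorithm that, given only $m$, $s$ and $m^{(s-1)L+2}$ examples, outputs the wiring and all tables with high probability, up to renaming hidden nodes and their events. It runs in time $n^{s}m^{(s-1)L+O(1)}$.

## 5 The price of weak supervision

A *statistical query* of tolerance $\tau$ is a function $q(x,y)\in[-1,1]$. The oracle returns any number within $\tau$ of $\mathbb E_x[q(x,y)]$ (Kearns, 1998). This includes gradient methods whose bounded per-example gradients are averaged with limited precision.

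**Theorem 4 (Optimality of the exponent).** Let $L\ge3$.

1. With high probability, $(nm)^{O(1)}$ queries of tolerance $m^{-(s-1)L/2-s-1}$ suffice for the reconstruction in Theorem 3.
2. Let an algorithm know the wiring and make at most $\exp(m^c)$ queries of tolerance at least
$$\tau_0=s^{L/2}\,m^{1-(s-1)L/2}.$$
There is a valid oracle under which, with high probability, its output classifier has accuracy at most $3/m$.

As $L\to\infty$, the threshold between near-chance prediction and exact reconstruction is thus
$$\tau^{-2}=m^{(1+o(1))(s-1)L}.$$
The leading exponent is the same for all the wirings in Lemma 1. For convolutional wirings with $m=(\log n)^{\Theta(1)}$, the cost is $n^{\Theta(\log\log n)}$.

## 6 Conclusion and future work

For a random ladder, overlap neither hides the intermediate events nor changes the leading exponent of the cost of finding them. The top label determines the whole teacher, and a locally connected ReLU student extracts its hidden variables from gradients.

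The tables here are random and not shared across positions, the inputs are uniform, and the label has $m$ classes. The student is trained layerwise on a prescribed schedule, and the lower bound concerns statistical queries only. End-to-end training under overlap, shared tables and constant alphabets are not covered. Neither are one-dimensional wirings of stride one, where intervals have excess zero.

## 7 Appendix

### 7.1 Admissible wirings

*Proof of Lemma 1.* In a tree, $\mathrm{ex}(T)=(s-1)(|T|-1)$ and $N_\alpha=1$.

In (3), $\mathrm{ex}(T)\ge(s-3)|T|-(s-1)\ge|T|-1$ for $2\le|T|\le2m$. Path counts are constant within each layer and grow by a factor of $1$ or $s$ per layer.

In (2), position $i$ in a layer of stride $d$ has children $di+\{0,\dots,k-1\}^2$.

*Stride $d\ge2$.* List $T$ in lexicographic order. The block $di+\{k-d,\dots,k-1\}^2$ contains no child of an earlier node, because an earlier node is smaller in some coordinate. Hence $|\mathrm{ch}(T)|\ge k^2+d^2(|T|-1)$, and the layer is expanding.

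*Stride $1$.* Let $T$ meet $a$ rows and $b$ columns. Sweeping $T$ horizontally adds at least $k-1$ points per row and leaves at least $b+k-1$ occupied columns. Sweeping vertically then adds at least $k-1$ points per column. This gives
$$\mathrm{ex}(T)\ge(k-1)(a+b-2)\ge\min(|T|-1,2).$$

*Imbalance.* Path counts factor over the two axes. Along one axis, the parents of a position form an interval of at most $k$ nodes. Moving to an adjacent position adds at most one parent, adjacent to that interval. So the largest ratio of counts at adjacent positions grows by at most $1$ per layer, and is at most $L$. Each axis therefore contributes at most $kL^{k-1}$ to $\kappa$. ∎

### 7.2 Conventions and moment inequalities

Put
$$p=m^{1/(1000rs)},\qquad \Lambda=m^{1/200},\qquad\theta=(8p)^{2r}/m .$$
For $C_0$ large, (1) implies that $p$ exceeds any given constant and that
$$\kappa,L\le p,\qquad(nm)^{10s}\le e^{p/4},\qquad(8p)^{3rs}\le\Lambda.$$
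In particular, $p\theta^j\le\Lambda m^{-j}$ for $0\le j\le s$. The definitions of the scales give
$$\sigma_\beta^2=\lambda\!\sum_{\alpha\in\mathrm{pa}(\beta)}\!\sigma_\alpha^2,\qquad\sum_{\alpha\in\mathrm{pa}(B)}\!\sigma_\alpha^2\le\bar\sigma_B^2,\qquad\bar\sigma_{\mathrm{ch}(B)}^2\le s\kappa\lambda\,\bar\sigma_B^2 .\tag{2}$$
The last inequality includes $\bar\sigma^2_{\mathrm{ch}(\alpha)}\le s\kappa\sigma_\alpha^2$.

The symbols $\mathbf E$ and $\|\cdot\|_p$ refer to the random tables. Call an event *exceptional* if its probability is $O(e^{-p})$. By Markov's inequality, $|X|\le e\|X\|_p$ outside an exceptional event. We discard at most $e^{p/2}$ such events, so the theorems hold with $m^c=\sqrt p$.

**Until Sec. 7.9, we assume that the inequalities in Definition 1 hold for sets of all sizes.** Sec. 7.1 shows this for trees and convolutions. Sec. 7.9 removes the assumption.

We use two published inequalities, valid for every exponent $p\ge2$. If $\mathbf E[D|X]=0$, then (Rio, 2009, Prop. 2.1)
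$$\|X+D\|_p^2\le\|X\|_p^2+(p-1)\|D\|_p^2.\tag{3}$$
For independent centered vectors $X_i$ in a Hilbert space (Pinelis, 1994, Thm. 4.1),
$$\Big\|\sum X_i\Big\|_p\le C\sqrt p\,\Big(\sum\mathbf E|X_i|^2\Big)^{1/2}+Cp\,\big\|\max_i|X_i|\big\|_p,\tag{4}$$
with $C$ absolute. The next lemma is the usual induction behind hypercontractivity (O'Donnell, 2014).

**Lemma 2.** Let $U_1,\dots,U_N$ and a background variable $Z$ be independent. Let $X_I$ be a function of $Z$ and $(U_i)_{i\in I}$ that has mean zero in each $U_i$ with $i\in I$. Then
$$\Big\|\sum_IX_I\Big\|_p^2\le\sum_Ip^{|I|}\|X_I\|_p^2.$$

*Proof.* Apply (3) to the sums over $I\not\ni N$ and over $I\ni N$. Then apply induction on $N$ to each sum, moving $U_N$ into the background. ∎

### 7.3 Passing through one layer

A *function on layer $\ell$* is a map $F:[m]^{V_\ell}\to\mathbb R$ determined by the tables of the layers strictly above $\ell$. We use the following notation.

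- $F\circ\Phi$ is its *pull-back* to layer $\ell-1$ through the tables of layer $\ell$.
- $\langle F\rangle$ is its uniform average.
- $\mu(F)=\mathbb E_xF(z_{V_\ell})$ is its average under the true law of the layer.
- $F=\sum_SF^S$ is its Hoeffding decomposition. The component $F^S$ depends only on $z_S$ and has uniform mean zero in each coordinate of $S$.
- $[F]=\max_z\|F(z)\|_p$.

Set $t_\ell=4p/m$ if $\ell=0$ or layer $\ell$ is expanding, and $t_\ell=4p\,t_{\ell-1}$ otherwise. Then $1/m\le t_\ell\le(4p)^r/m$. Define
$$\|F\|_t^2=\sum_St_\ell^{|S|}[F^S]^2,\qquad A_\alpha(F)=\sum_{S\ni\alpha}t_\ell^{|S|-1}[F^S]^2 .$$

Fix $\ell\ge1$. Abbreviate $t=t_\ell$, $\hat t=2t_{\ell-1}\le\theta$ and $c_T=|\mathrm{ch}(T)|$. Every nonempty $T\subseteq V_\ell$ satisfies
$$p^{|T|}\,\hat t^{\,c_T-s}\le p\,t^{|T|-1}\theta^{\mathrm{ex}(T)}.\tag{5}$$
Indeed, the left side is $p(p\hat t)^{|T|-1}\hat t^{\,\mathrm{ex}(T)}$. In a non-expanding layer, $p\hat t\le t$. In an expanding layer, use $p\hat t\le(4p)^rt$, $\mathrm{ex}(T)\ge|T|-1$ and $(4p)^r\hat t\le\theta$.

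For $S\subseteq\mathrm{ch}(T)$, we have
$$(F^T\circ\Phi)^S(z)=\sum_{v\in[m]^{\mathrm{ch}(T)}}m^{|S|-c_T}\prod_{\beta\in S}\Big(\mathbb I[v_\beta=z_\beta]-\frac1m\Big)\,F^T(\Phi(v)).\tag{6}$$
For other $S$, this component vanishes. The squared coefficients in (6) sum to
$$Q(T,S)=(1-1/m)^{|S|}m^{|S|-c_T}.$$

The term indexed by $(T,v)$ involves the $|T|$ table entries $\phi_\alpha(v_{\mathrm{ch}(\alpha)})$, $\alpha\in T$, and has mean zero in each. Even with overlap, this set of entries determines $(T,v)$. Lemma 2 therefore gives
$$[(F\circ\Phi)^S]^2\le\sum_{T:\ \mathrm{ch}(T)\supseteq S}p^{|T|}\,Q(T,S)\,[F^T]^2 .\tag{7}$$
If the coordinates in a set $B\subseteq V_{\ell-1}$ are frozen, the same argument applies with $\mathrm{ch}(T)\setminus B$ in place of $\mathrm{ch}(T)$. Since $1/m+t_{\ell-1}\le\hat t$, the binomial theorem gives
$$\sum_St_{\ell-1}^{|S|}Q(T,S)\le\hat t^{\,c_T},\qquad\sum_{S\ni\beta}t_{\ell-1}^{|S|-1}Q(T,S)\le\hat t^{\,c_T-1}.\tag{8}$$

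**Lemma 3.** Let $F$ and $H$ be functions on layer $\ell\ge1$.

(a) $\|F\circ\Phi\|_t^2\le[F^\emptyset]^2+\Lambda m^{1-s}\|F-F^\emptyset\|_t^2$.

(b) $A_\beta(F\circ\Phi)\le2\Lambda\lambda\sum_{\alpha\in\mathrm{pa}(\beta)}\big([F^{\{\alpha\}}]^2+A_\alpha(F)/m\big)$.

(c) $\|\mu(F)\|_p\le2\|F\|_t$.

(d) Let $B\subseteq V_\ell$ have $s$ nodes, let $\psi=m^s\,\mathbb I[z_B=u]$, and let $H$ not depend on $z_B$. Then
$$\|(H\psi-H^\emptyset)\circ\Phi\|_t^2\le\Lambda^3m^{-1}\|H\|_t^2,\qquad\|\mu(H\psi)-H^\emptyset\|_p\le\Lambda^2m^{-1/2}\|H\|_t.$$

The bounds on $\mu$ also hold on layer $0$, where $\mu(F)=F^\emptyset$.

*Proof.* (a) By (7), (8) and (5), the coefficient of $[F^T]^2$ for $T\ne\emptyset$ is at most $p\theta^st^{|T|-1}\le\Lambda m^{1-s}t^{|T|}$.

(b) Only sets $T$ that meet $\mathrm{pa}(\beta)$ contribute. Their coefficient is at most $p\theta^{s-1+\mathrm{ex}(T)}t^{|T|-1}$. Use $\mathrm{ex}(T)\ge1$ for $|T|\ge2$, and $m^{1-s}\le2\lambda$.

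(c) Repeatedly remove the constant term and pull back the rest. Then $\mu(F)$ is the sum of the removed constants. By (a), the $j$-th of them, starting from $j=0$, has $L^p$ norm at most $2^{-j}\|F\|_t$.

(d) The components of $\psi$ are $\psi^S=\prod_{\beta\in S}(m\,\mathbb I[z_\beta=u_\beta]-1)$ for $S\subseteq B$, so $[\psi^S]\le m^{|S|}$. The components of $H\psi$ are $H^T\psi^S$, on $U=T\cup S$.

For $U\ne\emptyset$ we have $s+\mathrm{ex}(U)\ge|S|+2$. If $|U|\ge3$, this follows from $\mathrm{ex}(U)\ge2$. Otherwise it follows from $\mathrm{ex}(U)\ge|U|-1$ and $s\ge3$. So the pair $(T,S)$ contributes $[H^T]^2$ times at most
$$p\,\theta^{s+\mathrm{ex}(U)}\,t^{|T|+|S|-1}m^{2|S|}\le t^{|T|}\,p\,(m\theta)^{2|S|+2}/m .$$
Summing over the $2^s$ sets $S$ gives the first bound. The second follows from (c). ∎

### 7.4 Backward recursion

Iterating (7) would lose a factor $p$ per layer. We avoid this by treating the single-node components through their actual variance.

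Fix $h:[m]\to[-2,2]$ with $\langle h\rangle=0$ and $\langle h^2\rangle=1$. Put $Y_L=h$, $Y_{\ell-1}=Y_\ell\circ\Phi$, and $g_\alpha=Y_\ell^{\{\alpha\}}$ for $\alpha\in V_\ell$. These depend linearly on $h$. For $\beta\ne\omega$, put
$$\xi_{\beta,b}=m^{1-s}\sum_{\alpha\in\mathrm{pa}(\beta)}\ \sum_{u:\,u_\beta=b}g_\alpha(\phi_\alpha(u)).\tag{9}$$

**Lemma 4.** For every $\ell$ and $\beta\in V_\ell$:

(i) $[g_\beta]\le p\sigma_\beta$ and $A_\beta(Y_\ell)\le\Lambda^2\sigma_\beta^2$.

(ii) $\|\langle g_\beta^2\rangle-\sigma_\beta^2\|_{p/2}\le(L-\ell)\Lambda^3m^{-1/2}\sigma_\beta^2$.

(iii) If $\ell<L$, then $\|g_\beta(b)-\xi_{\beta,b}\|_p\le\Lambda^2m^{-1/2}\sigma_\beta$.

*Proof.* The case $\ell=L$ is immediate. Assume the claims for layer $\ell+1$, and drop the subscript $\beta$ from $\sigma$ and $\xi$. Lemma 3(b) and (2) give
$$A_\beta(Y_\ell)\le2\Lambda(p^2+\Lambda^2/m)\sigma^2\le\Lambda^2\sigma^2.$$

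Condition on the tables above layer $\ell+1$. The summands in (9), over all $b$, are independent and centered. Each $\xi_b$ has variance $\zeta=m^{1-s}\sum_\alpha\langle g_\alpha^2\rangle$. By induction and (2),
$$\|\zeta-\sigma^2\|_{p/2}\le\big((L-\ell-1)\Lambda^3m^{-1/2}+4/m\big)\sigma^2\le\sigma^2.\tag{10}$$
Each summand has $L^p$ norm at most $m^{1-s}p\sigma_\alpha\le2p\sigma/m$. There are at most $e^p$ summands, so their maximum has $L^p$ norm at most $2ep\sigma/m$. Applying (4) conditionally and then taking norms gives $\|\xi_b\|_p\le C\sqrt p\,\sigma$. By (3), the mean $\bar\xi=\frac1m\sum_b\xi_b$ satisfies $\|\bar\xi\|_p\le Cp\,m^{-1/2}\sigma$.

The single-node components of $Y_{\ell+1}$ contribute exactly $\xi_b-\bar\xi$ to $g_\beta(b)$. By Lemma 3(b), the other components contribute a term of squared $L^p$ norm at most $2\Lambda^3\sigma^2/m$. This proves (iii) and the rest of (i).

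Finally, (iii) with Hölder's inequality, and (3) with exponent $p/2$, give
$$\Big\|\langle g_\beta^2\rangle-\frac1m\sum_b\xi_b^2\Big\|_{p/2}\le\frac{2p\Lambda^2}{\sqrt m}\sigma^2,\qquad\Big\|\frac1m\sum_b\xi_b^2-\zeta\Big\|_{p/2}\le\frac{Cp^{3/2}}{\sqrt m}\sigma^2 .$$
Adding these to (10) proves (ii). ∎

We now pass to vectors. Let $h_\nu(a)=\cos(2\pi\nu a/m)+\sin(2\pi\nu a/m)$ for $0\le\nu<m$. These functions are orthonormal for the uniform measure and bounded by $\sqrt2$, and $h_0=1$. Viewing them as vectors in $\mathbb R^m$, we have $\mathbf e_y=\frac1m\sum_\nu h_\nu(y)h_\nu$.

Let $g_{\alpha,\nu}$ be $g_\alpha$ for $h=h_\nu$, and define
$$\mathbf g_\alpha(a)=\frac1m\sum_{\nu\ge1}g_{\alpha,\nu}(a)\,h_\nu.$$
A vector $\frac1m\sum_\nu X_\nu h_\nu$ has length at most $\max_\nu|X_\nu|$, so scalar error bounds transfer to vectors. In particular, Lemma 4(iii) proves the backward recursion in Theorem 1.

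### 7.5 Orthogonality

For $\omega$, we have $\mathbf g_\omega(a)=\mathbf e_a-\frac1m\mathbf 1$, and the claim is clear. Fix $\beta\ne\omega$, and put $\sigma=\sigma_\beta$ and $\delta=\Lambda^4m^{-1/2}$.

For a parent $\alpha$, let $\Sigma_\alpha=\frac1m\sum_a\mathbf g_\alpha(a)\mathbf g_\alpha(a)^T$. In the basis $h_\nu/\sqrt m$, $\nu\ge1$, its entries are $\frac1m\langle g_{\alpha,\nu}g_{\alpha,\nu'}\rangle$. Apply Lemma 4(ii) to $h_\nu$ and to $(h_\nu\pm h_{\nu'})/\sqrt2$. Outside exceptional events, the entries equal $\frac1m\sigma_\alpha^2(\mathbb I[\nu=\nu']+O(\delta))$. Together with Lemma 4(i), this gives
$$\operatorname{tr}\Sigma_\alpha=(1+O(\delta))\sigma_\alpha^2,\qquad\|\Sigma_\alpha\|_F=O(\delta)\sigma_\alpha^2,\qquad|\mathbf g_\alpha(a)|\le ep\,\sigma_\alpha.$$
These facts concern only the tables above the parents' layer. Condition on such tables.

Let $\boldsymbol\xi_b=\sum_iX_i$ be the vector version of (9). Its summands are independent and centered, with $|X_i|\le Cp\sigma/m$. Its covariance $\Sigma=m^{1-s}\sum_\alpha\Sigma_\alpha$ has trace $(1+O(\delta))\sigma^2$ and Frobenius norm $O(\delta)\sigma^2$.

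Let $Z$ and $Z'$ be sub-sums of $\boldsymbol\xi_b$ and $\boldsymbol\xi_{b'}$ with no summand in common. Both have covariance at most $\Sigma$, so $\mathbf E|\Sigma^{1/2}Z'|^2\le\|\Sigma\|_F^2$. By (4),
$$\|Z'\|_p\le C\sqrt p\,\sigma,\qquad\|\Sigma^{1/2}Z'\|_p\le C\sqrt p\,\delta\sigma^2.$$
Applying (4) again, conditionally on $Z'$, gives
$$\|Z\cdot Z'\|_p\le C\sqrt p\,\|\Sigma^{1/2}Z'\|_p+\frac{Cp^2\sigma}m\|Z'\|_p\le Cp\,\delta\sigma^2.\tag{11}$$
This bounds $\boldsymbol\xi_b\cdot\boldsymbol\xi_{b'}$ for $b\ne b'$.

For $b=b'$, average over a uniformly random set $I$ of summands:
$$|\boldsymbol\xi_b|^2=\sum_i|X_i|^2+4\,\mathbb E_I\Big[\sum_{i\in I}X_i\cdot\sum_{i\notin I}X_i\Big].$$
The last term is bounded by (11). By (4), the first differs from $\operatorname{tr}\Sigma$ by at most $Cp^2\sigma^2/m$ in $L^p$.

Outside exceptional events, we thus have $\boldsymbol\xi_b\cdot\boldsymbol\xi_{b'}=\sigma^2(\mathbb I[b=b']+O(p\delta))$. Lemma 4(iii) transfers this to $\mathbf g_\beta$. Since $p\delta=o(\varepsilon)$, orthogonality follows. ∎

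### 7.6 Observability

For a pixel $\beta$, we have $\mathbf G_{\{\beta\}}=\mathbf g_\beta$ because the input is uniform.

Fix $B\subseteq V_\ell$ with $|B|=s$, a pattern $u$, and $h=h_\nu$ with $\nu\ge1$. Let $\psi=m^s\,\mathbb I[z_B=u]$. Lemma 3(d) with $H=1$ gives $|\mu(\psi)-1|\le\varepsilon$ outside an exceptional event. This is the claim on $\mathbb P_x(z_B=u)$.

At most one node $\alpha$ has $\mathrm{ch}(\alpha)=B$, since pairs have positive excess. Let $g=g_\alpha$ if there is one, and $g=0$ otherwise. Split
$$Y_{\ell+1}=Y_{\ell+1}^\emptyset+g+D+F_{-1}.$$
Here $D$ contains the other components $T$ with $\mathrm{ch}(T)\cap B\ne\emptyset$, and $F_{-1}$ contains the rest. These two terms correspond to the two effects of overlap in Sec. 2.3.

**Other parents.** Let $D_u$ be $D\circ\Phi$ with $z_B$ frozen at $u$. The frozen versions of (7) and (8) give
$$\|D_u\|_t^2\le\sum_Tp^{|T|}\,\hat t^{\,|\mathrm{ch}(T)\setminus B|}\,[D^T]^2.$$
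For a singleton, the exponent of $\hat t$ is at least $1$. For $|T|\ge2$, it is at least $c_T-s$, and (5) applies with $\mathrm{ex}(T)\ge1$. In both cases the coefficient is at most $p\theta\,t_{\ell+1}^{|T|-1}$. Every component of $g+D$ meets $\mathrm{pa}(B)$. Hence, by Lemma 4(i) and (2),
$$\|D_u\|_t^2,\ \ \|g+D\|_t^2\ \le\ p\theta\sum_{\gamma\in\mathrm{pa}(B)}A_\gamma(Y_{\ell+1})\ \le\ \Lambda^3m^{-1}\bar\sigma_B^2.\tag{12}$$

**Common descendants.** Put $B_0=B$ and $B_{j+1}=\mathrm{ch}(B_j)$. For $j=0,\dots,\ell$, write
$$F_{j-1}\circ\Phi=\text{constant}+H_j+F_j$$
on layer $\ell-j$. Here $H_j$ contains the components $T$ with $\mathrm{ch}(T)\cap B_{j+1}\neq\emptyset$, and $F_j$ contains the other nonconstant ones. We set $H_\ell=0$.

By induction, $H_j$ and $F_j$ do not depend on the coordinates in $B_j$, nor on the tables of $B_0,\dots,B_{j-1}$. In particular, $F_\ell$ is a centered function of the pixels outside $B_\ell$, so $\mathbb E_xF_\ell=\mathbb E_x[F_\ell\psi]=0$.

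Iterating Lemma 3(b) gives $A_\gamma(F_{j-1}\circ\Phi)\le(4\Lambda)^{j+1}\Lambda^2\sigma_\gamma^2$. Every component of $H_j$ meets $\mathrm{pa}(B_{j+1})$. By (2), for $j<\ell$,
$$\|H_j\|_t^2\le\theta\Lambda^2(4\Lambda)^{j+1}\bar\sigma_{B_{j+1}}^2\le\Lambda^3m^{-1}(4\Lambda s\kappa\lambda)^{j+1}\bar\sigma_B^2.\tag{13}$$
These bounds decay geometrically, because $4\Lambda s\kappa\lambda\le1/4$.

Let $\psi_j$ be the pull-back of $\psi$ to layer $\ell-j$. It depends only on the coordinates in $B_j$ and the tables of $B_0,\dots,B_{j-1}$. So $H_j$ and $\psi_j$ are independent random functions of disjoint coordinates, and $\|H_j\psi_j\|_t\le\|H_j\|_t\|\psi_j\|_t$.

For $j\ge1$, Lemma 3(d) and (a) give $\|\psi_j\|_t\le2$. Using Lemma 3(c) for $j\ge1$ and Lemma 3(d) for $j=0$, we get
$$\|\mu(H_j\psi_j)\|_p\le4\|H_j\|_t.\tag{14}$$

**Cancellation.** Let $K$ be the sum of $Y_{\ell+1}^\emptyset$ and the constants removed above. As a function of $x$, we have $h(y)=K+g+D+\sum_jH_j+F_\ell$. Therefore
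$$\begin{aligned}\mathbb E_x[h(y)\psi]&=\big(K+g(\phi_\alpha(u))\big)\,\mathbb E_x\psi+\Big\{\mu(D_u\psi)+\sum_j\mu(H_j\psi_j)\Big\},\\ \mathbb E_x[h(y)]&=K+\Big\{\mu(g+D)+\sum_j\mu(H_j)\Big\}.\end{aligned}\tag{15}$$
By (12)–(14) and Lemma 3(c,d), both expressions in braces have $L^p$ norm at most $C\Lambda^{3/2}m^{-1/2}\bar\sigma_B$.

The term $K$ may be far larger than the signal. It cancels when we divide the first line by $\mathbb E_x\psi$ and subtract the second. Outside exceptional events,
$$\big|\mathbb E_x[h(y)\mid z_B=u]-\mathbb E_x[h(y)]-g(\phi_\alpha(u))\big|\le\Lambda^2m^{-1/2}\bar\sigma_B,$$
where the $g$ term is absent if $B$ is not a child set. Apply this to every $h_\nu$, and use $\bar\sigma_{\mathrm{ch}(\alpha)}\le\sqrt{s\kappa}\,\sigma_\alpha$. This completes the proof of Theorem 1. ∎

### 7.7 Recovery

Fix a ladder satisfying Theorem 1. By Chernoff's bound, we may also assume that every table takes every value between $m^{s-1}/2$ and $2m^{s-1}$ times. Hats denote sample quantities.

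**Sampling.** For $|B|=s$, Chernoff's bound gives $\hat{\mathbb P}(z_B=u)=(1+O(\varepsilon))m^{-s}$ outside an exceptional event. By McDiarmid's inequality, the mean of $k$ independent one-hot vectors is within $C\sqrt{p/k}$ of its expectation outside an exceptional event. Since $M\ge m^{(s-1)L+2}$ and $(1-1/m)^L\ge1/2$, we obtain
$$|\hat{\mathbf G}_B(u)-\mathbf G_B(u)|\le\varepsilon\lambda^{(L-1)/2},\qquad|\hat{\mathbf G}_{\{\beta\}}(b)-\mathbf G_{\{\beta\}}(b)|\le\varepsilon\lambda^{L/2}\quad(\beta\in V_0).\tag{16}$$
The first error is at most $\varepsilon\bar\sigma_B$, and at most $\varepsilon\sigma_\alpha$ for every $\alpha\notin V_0$. Hence, for $B=\mathrm{ch}(\alpha)$,
$$\hat{\mathbf G}_B(j)\cdot\hat{\mathbf G}_B(u)=\sigma_\alpha^2\big(\mathbb I[\phi_\alpha(j)=\phi_\alpha(u)]+O(\varepsilon)\big).\tag{17}$$
These statements concern the true hidden variables. Both algorithms recover those variables exactly, so one sample serves all layers.

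*Proof of Theorem 2.* Suppose that the children of $\alpha$ have been recovered, and rename their events to match the channels. Then $\rho_u=\mathbb I[z_B=u]$ with $B=\mathrm{ch}(\alpha)$. Write $\hat P_u=\hat{\mathbb P}(z_B=u)$.

Initially $f_j=1+\rho_j>0$. The first step leaves $w$ unchanged and sets $\mathbf v_j=\hat P_j\hat{\mathbf G}_B(j)$. These vectors sum to zero, so the prediction on pattern $u$ becomes $\bar{\mathbf y}+\mathbf v_u$. The descent signal at $j$, averaged over that pattern, is
$$\hat P_j(1-\hat P_u)\,\hat{\mathbf G}_B(j)\cdot\hat{\mathbf G}_B(u).$$
With (17), this proves part (1).

The second step adds this quantity, multiplied by $m^{2s+1}\lambda^{-L}\hat P_u$, to $w_{ju}$. The resulting scale is $m\lambda^{-L}\sigma_\alpha^2\ge m$, so the initial weight is absorbed in the error. Up to this positive scale, the pre-activation is $\mathbb I[z_\alpha=\phi_\alpha(j)]+O(\varepsilon)$ on every input.

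The event $z_\alpha=\phi_\alpha(j)$ has sample frequency $\Theta(1/m)$. So the sample mean of this rescaled pre-activation is $O(\varepsilon)$, and its standard deviation is between $\Omega(m^{-1/2})$ and $O(\varepsilon)$. Batch Norm outputs $\Omega(m^{2/5})$ on the event and $O(m^{1/10})$ off it. The threshold at $m^{1/4}$ thus returns the exact indicator. All $m$ events occur in the sample, so merging leaves one channel for each. Induction over the layers finishes the proof. ∎

*Proof of Theorem 3.* Suppose that layer $\ell$ is known as a function of $x$ up to renaming, with estimates $\hat\sigma_\beta=(1+O(\varepsilon))\sigma_\beta$. On layer $0$, take $\hat\sigma_\beta=|\hat{\mathbf G}_{\{\beta\}}(1)|$. For each set $B$ of $s$ nodes in layer $\ell$, fix any pattern $u$, and accept $B$ if
$$|\hat{\mathbf G}_B(u)|\ge m^{-1/4}\Big(\lambda^{-1}\sum_{\beta\in B}\hat\sigma_\beta^2\Big)^{1/2}.$$
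For a child set, the left side is at least $\bar\sigma_B/(2\sqrt{s\kappa})$. For any other set, it is at most $2\varepsilon\bar\sigma_B$. So exactly the child sets are accepted.

For each accepted set, create a node $\alpha$ with $\hat\sigma_\alpha=|\hat{\mathbf G}_B(u)|$. Put two patterns in the same class if the inner product in (17) exceeds $\hat\sigma_\alpha^2/2$. The classes are the fibers of $\phi_\alpha$, so layer $\ell+1$ is now known.

Stop at the first layer with one node, and name its classes by their labels. There are at most $n^s$ candidate sets, each processed in time $Mm^{O(1)}$. ∎

### 7.8 Statistical queries

*Proof of Theorem 4.* For (1), query $\mathbb P_x(z_B=u,y=a)$, $\mathbb P_x(z_B=u)$ and $\mathbb P_x(y=a)$, one layer at a time. Tolerance $\tau$ gives error $O(m^{s+1/2}\tau)$ in $\mathbf G_B$. At the stated tolerance this implies (16).

For (2), we use the standard argument that answers queries from a reference distribution (Kearns, 1998). Let $\pi$ be the law that the label would have if layer $1$ were uniform. It depends only on the tables above layer $1$. The *reference answer* to $q$ is its mean when $x$ is uniform and $y\sim\pi$ is independent of $x$.

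Fix the algorithm's coins and run it on reference answers. Append the query $\mathbb I[\hat y(x)=y]$, where $\hat y$ is its output. All these queries are determined by the tables above layer $1$.

Write one such query as $\sum_\nu q_\nu(x)h_\nu(y)$, so that $|q_\nu|\le1$. For $h=h_\nu$ with $\nu\ge1$, the corresponding difference between the true and reference answers is
$$\sum_{\emptyset\neq T\subseteq V_1}\ \sum_{v\in[m]^{\mathrm{ch}(T)}}m^{-c_T}\,\mathbb E_x[q_\nu\mid x_{\mathrm{ch}(T)}=v]\ Y_1^T(\Phi(v)).\tag{18}$$
Use Lemma 2, then (5) with $1/m\le\hat t$, then Lemma 4(i) with $\sum_{\alpha\in V_1}N_\alpha=s^{L-1}$. The squared $L^p$ norm of (18) is at most
$$\sum_{T\ne\emptyset}p^{|T|}m^{-c_T}[Y_1^T]^2\le p\,m^{-s}\sum_{\alpha\in V_1}A_\alpha(Y_1)\le\Lambda^3s^Lm^{-(s-1)L-1}.$$
Summing over $\nu$, the total difference has $L^p$ norm at most $\Lambda^{3/2}m^{-1/2}\tau_0$. Outside one exceptional event per query, every reference answer is within $\tau_0/2$ of the truth.

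Let the oracle give the reference answer whenever it is valid, and the true value otherwise. With high probability the algorithm follows the reference run, and its accuracy is at most $\max_a\pi(a)+\tau_0$.

For $L\ge3$ we have $\tau_0\le1/m$. By Lemma 3(a), $[Y_1^\emptyset]^2\le\|Y_{L-1}\|_t^2\le4\Lambda^2m^{-s}$ for every $h_\nu$ with $\nu\ge1$. Since $Y_1^\emptyset$ is the mean of $h_\nu$ under $\pi$, this gives $\pi(a)=1/m+O(\Lambda m^{-3/2})\le2/m$ outside exceptional events. ∎

### 7.9 Wirings that expand only on small sets

We now assume Definition 1 only as stated, for $|T|\le2m$.

**Truncation.** After every pull-back in Secs. 7.3–7.6, frozen or not, delete the components of size greater than $m$. Replace $\mu(F)$ by the constant term obtained from truncated pull-backs down to layer $0$. Define $\mathbf g_\alpha$ from the truncated $Y_\ell$.

Deletion is linear and can only lower $\|\cdot\|_t$ and $A_\beta$. It preserves the single-node components of that pull-back and creates no new dependence. Every function that we pull back is a truncated function or a product of two, so (5) is needed only for $|T|\le2m$. All the moment bounds above therefore hold for the truncated objects. It remains to show that the deleted parts have a negligible effect on true expectations.

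**A second-moment norm.** For a function on layer $\ell$, put
$$\|F\|_*^2=\sum_S\big(t_\ell^{|S|}+\theta^m\big)\,\mathbf E\langle(F^S)^2\rangle.$$
This norm has three properties.

1. *For the untruncated pull-back, $\|F\circ\Phi\|_*^2\le2\|F\|_*^2$. Consequently, $\mathbf E(\mathbb E_xF)^2\le2^\ell\|F\|_*^2$.*

   The terms of (6) are orthogonal, so $\mathbf E\langle((F\circ\Phi)^S)^2\rangle=\sum_TQ(T,S)\mathbf E\langle(F^T)^2\rangle$. Also $\sum_SQ(T,S)=1$. Applying (5) to $T$, or to a subset of size $m$ if $|T|>m$, gives $\hat t^{\,c_T}\le t^{\min(|T|,m)}\le t^{|T|}+\theta^m$. Now use (8).

2. *If $\psi$ depends on a set $B$ of at most $s$ coordinates and $|\psi|\le m^s$, then $\|F\psi\|_*^2\le m^{3s}\|F\|_*^2$.*

   Group the components by $S\setminus B$. Multiplication by $\psi$ preserves each group and multiplies its mean square by at most $m^{2s}$. Weights within a group differ by a factor of at most $m^s$.

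3. *If $F$ and $J$ are independent random functions of disjoint coordinates, then $\|FJ\|_*^2\le\|F\|_*^2\,\mathbf E\langle J^2\rangle$.*

   The components multiply, and the weights decrease with $|S|$.

**The deleted parts.** Pull-backs, frozen or not, preserve $\mathbf E\langle F^2\rangle$, because $\Phi(v)$ is uniform for each fixed $v$. Discarding components can only lower this quantity, and it is multiplicative for the products in Sec. 7.6. Since $\langle h^2\rangle=1$ and $\langle\psi^2\rangle=m^s$, every deleted part $R$ satisfies $\mathbf E\langle R^2\rangle\le m^s$. Its components all have size greater than $m$, so
$$\|R\|_*^2\le2m^s\theta^m.$$

To pass from the true $\mathbb E_x[h(y)\psi]$, $\mathbb E_x[h(y)]$ and $\mathbb E_x\psi$ to their truncated expressions in Sec. 7.6, we make $O(L^2)$ deletions. Each leaves an error $\mathbb E_x[RJ]$ of one of three kinds.

- $J=1$. Use property 1.
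- $J=\psi$, and $R$ lies on or above the layer of $B$. Pull $R$ back to that layer, then use properties 2 and 1.
- $R$ was deleted from $F_{j-1}\circ\Phi$ and $J=\psi$, or $R$ was deleted from a pull-back of $\psi$ and $J=H_j$. Pull the higher function back to the layer of the lower one. As in Sec. 7.6, they are independent and use disjoint coordinates. Use properties 3 and 1.

Each error has second moment at most $2^{L+1}m^{4s}\theta^m\le m^{-m/2}$. The difference between $\mathbf G_{\{\beta\}}$ and $\mathbf g_\beta$ at a pixel consists of errors of the first two kinds, with $\psi=m\,\mathbb I[x_\beta=b]$.

In Sec. 7.8, let $R_1$ be the pull-back to layer $1$ of a part deleted from some $Y_\ell$ with $\ell\ge1$. By orthogonality, its contributions to (18) and to $Y_1^\emptyset$ have second moment at most
$$\sum_Tm^{-c_T}\mathbf E\langle(R_1^T)^2\rangle\le\|R_1\|_*^2\le m^{-m/2}.$$

By Markov's inequality, each of these errors is at most $m^{-m/8}$, except with probability $m^{-m/4}$. The total error in any one quantity is at most $O(mL^2)\,m^{-m/8}$. Since $L\le p$, this is negligible compared with both $\lambda^L/m$ and $\tau_0$. Theorems 1 and 4 therefore hold under Definition 1 as stated, and Theorems 2 and 3 follow as in Sec. 7.7. ∎
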